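\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\M{\mathbf{M}}
\def\I{\mathbf{I}}
\def\bG{\mathbf{G}}
\def\bN{\mathbf{N}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Eig}{Eig}
\DeclareMathOperator{\Cred}{C^\star_{red}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Upper bound hierarchies and the complexity of\\ eigenvalue optimization over linear groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
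We study the cost of approximating, to inverse polynomial accuracy, the minimal eigenvalue of a polynomial in the reduced C*-algebra of a fixed finitely generated linear group.

For every such group, we show that the two upper bound hierarchies attached to the canonical trace converge at a polynomial rate, and that the problem lies in QMA, the quantum analogue of NP.

For $\SL_n(\Z)$ the problem is in P if $n=2$, and QMA-complete if $n\ge3$. For amenable finitely generated linear groups in characteristic zero we obtain a full classification. The problem is in P if the group is virtually nilpotent, NP-complete for the other virtually abelian-by-nilpotent groups, and QMA-complete under randomized reductions in all remaining cases.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Minimal eigenvalues of noncommutative polynomials are usually bounded from below, by the semidefinite hierarchy of \cite{npa}. Hierarchies of \emph{upper bounds} were introduced by \cite{kmmv}, who adapted the commutative constructions of \cite{las11,las21} to C*-algebras with a separating sequence of states. Every bound is the solution of a generalized eigenvalue problem. They proved convergence without a rate, and pointed to the efficient evaluation of many steps as the next goal. We determine how far this goal can be met in their first example, the reduced C*-algebra $\Cred(\Gamma)$ with its canonical trace, for a large class of linear groups $\Gamma$. Upper bounds are of particular interest here. Sums of squares describe the full C*-algebra, so for nonamenable $\Gamma$ the usual lower bounds need not converge to the right value.

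No computable rate holds in general. For Bell inequalities this follows from $\mathrm{MIP}^*=\mathrm{RE}$ \citep{mip}. For reduced C*-algebras, \cite{gold} gave a finitely presented group with solvable word problem and uncomputable norm. On the positive side, rates are known in the commutative setting, e.g., from \cite{ls}, and for hierarchies on Pauli algebras, from \cite{klm} and \cite{abrb}. \cite{lehner} found formulas for norms over free groups. Given a solvable word problem, the reduced norm is computable for finitely presented amenable groups by \cite{fnt}, and for groups with the rapid decay property by \cite{gold}. The last two results come without a running time. They do not cover $\SL_3(\Z)$, which is the subject of \citet[Question 2.7]{gold}.

By contrast, the cost of minimal eigenvalues is well understood for Hamiltonians on qubits. The local Hamiltonian problem is complete for QMA, the class of problems whose positive instances have efficiently verifiable quantum witnesses \citep{ksv}. Moreover, \cite{cm} classified two-qubit interactions by their complexity. We are not aware of such a completeness result for the reduced C*-algebra of a fixed linear group.

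\paragraph{Contributions.}
Let $\Gamma$ be a finitely generated linear group. We prove that both hierarchies converge at a polynomial rate, which depends on the objective only through its degree and the $\ell^1$-norm of its coefficients (Corollary~\ref{c:rate}). Over a number field the error at order $d$ is $O(1/d)$. Computability of the norm is a by-product. The rate also places the approximation of minimal eigenvalues to inverse polynomial accuracy in QMA (Theorem~\ref{t:qma}).

Our main results identify the exact complexity of this problem. It is QMA-complete for $\SL_n(\Z)$ with $n\ge3$, and in P for $n=2$ (Theorem~\ref{t:sl}). For amenable $\Gamma$ in characteristic zero it is in P, NP-complete, or QMA-complete under randomized reductions. The three cases correspond to the stable term of the lower central series of the connected Zariski closure being trivial, nontrivial abelian, or nonabelian (Theorem~\ref{t:tri}).

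The rate comes from a quantitative form of the exactness of linear groups due to \cite{ghw}, whose use of several absolute values we follow. We combine it with the operator norm localization of \cite{ctwy}; see also \cite{gty} and \cite{sako}. For hardness we encode arbitrarily many qubits in one nilpotent subgroup. This uses the averaging argument of \cite{gh}, familiar from tests of the Pauli relations, and the distortion of unipotent elements found by \cite{lmr}.

\section{Linear groups and spectral localization}
\label{sec:loc}

Let $\Gamma$ be a group with a finite symmetric generating set $S$, and let $B_d$ be the set of elements of word length at most $d$. A polynomial $f=\sum_g f_g\,g\in\C[\Gamma]$ acts on $\ell^2(\Gamma)$ by left convolution. We write $\|f\|_1=\sum_g|f_g|$, and $\deg f\le b$ if $f$ is supported in $B_b$. The canonical trace is $\tau(f)=\langle f\delta_1,\delta_1\rangle$. For $f=f^*$, let $f_{\min}$ be the minimum of the spectrum of $f$, and let $\mu_f$ be the spectral measure of $f$ with respect to $\tau$. Neither changes if $\Gamma$ is replaced by a larger group. Throughout, $\N=\{1,2,\dots\}$.

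From now on $\Gamma$ is linear. Let $k$ be the transcendence degree, over its prime field, of the field generated by the matrix entries. This field is a finite extension of the fraction field $K$ of
$$R=\Z[t_1,\dots,t_k]\qquad\text{or}\qquad R=\mathbb F_p[t_1,\dots,t_k].$$
By restriction of scalars we may assume $\Gamma\subset\GL_n(K)$. Fix a nonzero $q\in R$ such that $qs$ has entries in $R$ for all $s\in S$. Put
$$\kappa=1+\tfrac32k\quad\text{in characteristic zero},\qquad \kappa=\max(1,k)\quad\text{otherwise}.$$
The letter $C$ stands for positive constants that depend only on these data and may change from line to line.

A \emph{localizer} on a group $G$ is a family $(\xi_x)_{x\in G}$ of nonnegative functions of $L^2$-norm one on a $\sigma$-finite measure space $\Omega$. Its \emph{cells} are the sets $\{x\colon\xi_x(\omega)>0\}$ for $\omega\in\Omega$. It has \emph{defect} at most $\delta$ on $E\subset G$ if $\langle\xi_x,\xi_{gx}\rangle\ge1-\delta$ for all $g\in E$ and $x\in G$. Localizers can be pulled back along homomorphisms. The defect of a tensor product of localizers is at most the sum of their defects, and its cells are intersections of their cells.

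\begin{lemma}\label{l:place}
Let $\K$ be $\R$, or a countable field with a nonarchimedean absolute value. Give $\K^n$ the Euclidean norm or the maximum norm, respectively, and put $\ell(g)=\log\max(\|g\|,\|g^{-1}\|)$. For all $b,r\in\N$ there is a localizer on $\GL_n(\K)$ with defect at most $C/r^2$ on $\{\ell\le b\}$, such that $\ell(yx^{-1})\le Cbr$ whenever $x,y$ share a cell. Here $C$ depends only on $n$.
\end{lemma}

\begin{proof}
Let $U$ be the group of upper unitriangular matrices. For each $x$ fix a decomposition $x=o_xa_xu_x$ with $o_x$ an isometry, $a_x$ diagonal and $u_x\in U$. It is obtained by Gram--Schmidt orthogonalization, or by elimination with pivots of maximal absolute value. Let $\alpha(x)\in\Z^n$ have the entries $\lfloor\log|(a_x)_{ii}|\rfloor$. Put $\rho=br$, and let $\phi\in\ell^2(\Z^n)$ be the normalization of $\beta\mapsto\prod_i\max(0,\rho-|\beta_i|)$. For $\beta\in\Z^n$ put
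$$\theta_i=e^{\beta_i+4i\rho},\qquad U_\beta=\{u\in U\colon |u_{ij}|\le\theta_j/\theta_i\text{ for all }i<j\}.$$
We define $\xi_x(\beta,\cdot)=\phi(\beta-\alpha(x))\,\zeta_{\beta,x}$ with the following unit vectors $\zeta_{\beta,x}$. In the nonarchimedean case $U_\beta$ is a group, and $\zeta_{\beta,x}\in\ell^2(U_\beta\backslash U)$ is the point mass at $U_\beta u_x$. In the real case $\zeta_{\beta,x}\in L^2(U)$ is the normalized indicator function of $U_\beta^{-1}u_x$. Here $U$ carries Lebesgue measure, which is invariant under translations on both sides and under inversion.

Let $y=gx$ with $\ell(g)\le b$, and put $w=u_yu_x^{-1}$. The matrix $a_ywa_x^{-1}=o_y^{-1}go_x$ is triangular. Its entries and those of its inverse are bounded by $e^b$. The diagonal entries give $\|\alpha(y)-\alpha(x)\|_\infty\le b$. A unit shift changes $\phi$ by at most $\sqrt3/\rho$ in norm, so
$$\sum_\beta\phi(\beta-\alpha(x))\,\phi(\beta-\alpha(y))\ge1-C/r^2.$$
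If $\beta$ contributes to this sum, then $\log|(a_x)_{ii}|$ and $\log|(a_y)_{ii}|$ lie within $\rho$ of $\beta_i$. Hence
$$|w_{ij}|\le e^{b+2\rho+\beta_j-\beta_i}\le e^{-\rho}\,\theta_j/\theta_i\qquad(i<j).$$
In the nonarchimedean case $w\in U_\beta$, so $\zeta_{\beta,x}=\zeta_{\beta,y}$. In the real case
$$\langle\zeta_{\beta,x},\zeta_{\beta,y}\rangle=\vol(U_\beta\cap w^{-1}U_\beta)/\vol(U_\beta).$$
Conjugation by $\diag(\theta_i)$ turns $U_\beta$ into the cube $\{|u_{ij}|\le1\}$. Left multiplication by the conjugate of $w$ moves each point of this cube by at most $ne^{-\rho}$ in every coordinate. So the ratio is at least $1-Ce^{-\rho}\ge1-C/r^2$. This proves the bound on the defect.

Finally, let $x,y$ share a cell with first index $\beta$. Then $u_yu_x^{-1}\in U_\beta U_\beta^{-1}$ has entries bounded by $C\theta_j/\theta_i$. Thus $o_y^{-1}yx^{-1}o_x=a_yu_yu_x^{-1}a_x^{-1}$ has entries bounded by $Ce^{(4n+2)\rho}$. The same holds with $x$ and $y$ exchanged.
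\end{proof}

\begin{proposition}\label{p:cells}
For all $b,r\in\N$ there is a localizer on $\Gamma$ with defect at most $C/r^2$ on $B_b$, whose cells have at most $\exp(C(br)^\kappa)$ elements.
\end{proposition}

\begin{proof}
Consider on $K$ the absolute value $e^{\deg}$ given by the total degree, and the absolute values $e^{-v}$, where $v$ is the valuation at a prime factor of $q$ in the factorial ring $R$. For each of these finitely many absolute values, $\ell\le Cb$ on $B_b$. Take the tensor product of the localizers from Lemma~\ref{l:place}. Its defect on $B_b$ is at most $C/r^2$. Since $\Gamma\subset\GL_n(R[1/q])$, there are $j,D\in\N$ with $j,D\le Cbr$ such that, whenever $x,y$ share a cell, the entries of $q^jyx^{-1}$ lie in $R$ and have degree at most $D$. In characteristic $p$ there are at most $p^{n^2(D+1)^k}$ such matrices, and we are done.

In characteristic zero with $k=0$, add the factor coming from $\Gamma\subset\GL_n(\R)$. Then the entries of $q^jyx^{-1}$ are integers bounded by $e^{Cbr}$, as required.

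In characteristic zero with $k\ge1$, fix $t^0\in\Z^k$ and $M\in\N$ such that $q$ has no zero on the cube $t^0+[0,1/M]^k$. Evaluation at a point of this cube is a homomorphism $\Gamma\to\GL_n(\R)$. By compactness, $\ell\le Cb$ on the image of $B_b$, uniformly in the point. Add one factor for each point of the grid
$$Z=t^0+\tfrac1{MD}\{0,\dots,D\}^k,$$
using Lemma~\ref{l:place} with $r'=\lceil r|Z|^{1/2}\rceil$ in place of $r$. The total defect is still at most $C/r^2$. Each entry of $q^jyx^{-1}$ is determined by its values on $Z$. These values lie in $(MD)^{-D}\Z$ and are bounded by $e^{Cbr'}$. So the logarithm of the size of a cell is at most
$$C|Z|\big(br'+D\log(MD)\big)\le C(br)^k(br)^{1+k/2}.\qedhere$$
\end{proof}

Faithfulness of $\tau$ says that $\mu_f$ gives positive mass to every neighborhood of $f_{\min}$. For linear groups this mass can be bounded from below uniformly.

\begin{theorem}\label{t:mass}
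Let $\Gamma$ be a finitely generated linear group. If $f=f^*\in\C[\Gamma]$ satisfies $\|f\|_1\le1$ and $\deg f\le b$ with $b\in\N$, then
$$\mu_f([f_{\min},f_{\min}+\eps])\ge\exp\big(-C(b/\sqrt\eps)^\kappa\big)\qquad(0<\eps\le1).$$
\end{theorem}

\begin{proof}
Proposition~\ref{p:cells} gives a localizer with defect at most $\eps/4$ on $B_b$ and cells of size at most $V=\exp(C(b/\sqrt\eps)^\kappa)$. Choose a finitely supported unit vector $h$ with $\langle fh,h\rangle\le f_{\min}+\eps/4$, and put $h_\omega(x)=\xi_x(\omega)h(x)$. Then $\int\|h_\omega\|^2\,{\rm d}\omega=1$. By the Cauchy--Schwarz inequality,
$$\int\langle fh_\omega,h_\omega\rangle\,{\rm d}\omega=\sum_{g,x}f_g\,h(x)\overline{h(gx)}\,\langle\xi_x,\xi_{gx}\rangle\le\langle fh,h\rangle+\eps/4.$$
Hence some unit vector $v$ supported in a single cell has $\langle fv,v\rangle\le f_{\min}+\eps/2$. Let $P$ be the spectral projection of $f$ for $[f_{\min},f_{\min}+\eps]$. Then $\|Pv\|^2\ge1/2$. Since $P$ commutes with right translations, $\|P\delta_x\|=\|P\delta_1\|$ for all $x$. Therefore
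$$\tfrac12\le\Big(\sum_x|v(x)|\Big)^2\|P\delta_1\|^2\le V\mu_f([f_{\min},f_{\min}+\eps]).\qedhere$$
\end{proof}

For $\SL_3(\Z)$ we have $\kappa=1$, and the dependence on $\eps$ is optimal. Indeed, let $-f$ be the average of a finite symmetric generating set of a subgroup $\Z^2\rtimes\Z$ of exponential growth. Then $f_{\min}=-1$ by amenability, and $\tau(f^{2j})\le C\exp(-j^{1/3}/C)$ by Varopoulos' bound; see \cite{hsc}. Taking for $j$ a small multiple of $\eps^{-3/2}$ gives $\mu_f([-1,-1+\eps])\le C\exp(-1/(C\sqrt\eps))$.

\section{Polynomially converging upper bound hierarchies}
\label{sec:hier}

For the canonical trace, the two hierarchies of \cite{kmmv} are
\begin{align*}
\lambda_d&=\max\Big\{\lambda\in\R\colon\big(\tau(u^{-1}fv)\big)_{u,v\in B_d}\succeq\lambda\I\Big\},\\
\eta_d&=\max\Big\{\eta\in\R\colon\big(\tau(f^{i+j+1})\big)_{i,j=0}^d\succeq\eta\big(\tau(f^{i+j})\big)_{i,j=0}^d\Big\}.
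\end{align*}
Both minimize $\tau(h^*fh)/\tau(h^*h)$ over nonzero $h$. For $\lambda_d$ one takes $\deg h\le d$. For $\eta_d$ one takes $h=p(f)$ with $p\in\R[t]$ of degree at most $d$.

\subsection{Convergence rates}

We pass from mass to rate by a Chebyshev polynomial, as \cite{ls} do in the commutative setting.

\begin{corollary}\label{c:rate}
Under the assumptions of Theorem~\ref{t:mass}, for all $d\in\N$,
$$f_{\min}\le\lambda_{bd}\le\eta_d\le f_{\min}+C\,(b^\kappa/d)^{2/(\kappa+1)}.$$
\end{corollary}

\begin{proof}
Only the last inequality needs proof. Let $C_0$ be the constant in Theorem~\ref{t:mass}, and define $\eps$ by $d\sqrt\eps=(C_0+2)(b/\sqrt\eps)^\kappa$. It suffices to show $\eta_d-f_{\min}\le12\eps$, so we may assume $\eps\le1/2$. Let $\nu$ be the spectral measure of $(f-f_{\min})/2$, which is supported in $[0,1]$. Put $p(t)=T_d(1+4\eps-2t)$, where $T_d$ is the Chebyshev polynomial. Then $|p|\le1$ on $[2\eps,1]$, while $p\ge\frac12(1+2\sqrt\eps)^d\ge\frac12e^{d\sqrt\eps}$ on $[0,\eps]$. By Theorem~\ref{t:mass}, $\nu([0,\eps])\ge e^{-d\sqrt\eps}$. Thus
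$$\int p^2\,{\rm d}\nu\ge\tfrac14e^{d\sqrt\eps}\ge\tfrac14e^{2/\sqrt\eps}\ge\frac1{4\eps},\qquad
\int tp^2\,{\rm d}\nu\le2\eps\int p^2\,{\rm d}\nu+1.$$
The ratio of the second integral to the first is at most $6\eps$.
\end{proof}

\subsection{The minimal eigenvalue problem}

We consider the following promise problem, denoted $\Eig(\Gamma)$. The input consists of words $w_j$ over $S$, rationals $f_j$ with $\sum_j|f_j|\le1$, a rational $a$, and a number $1/\eps\in\N$ written in unary. For
$$f=\tfrac12\sum_jf_j(w_j+w_j^{-1})\in\Cred(\Gamma),$$
the answer is \emph{yes} if $f_{\min}\le a$, and \emph{no} if $f_{\min}\ge a+\eps$. All complexity classes are understood as classes of promise problems. The complexity does not depend on $S$, and the problem for a finitely generated subgroup reduces to $\Eig(\Gamma)$.

Given an instance, let $b\in\N$ bound the lengths of the $w_j$. By Corollary~\ref{c:rate} we can choose $d$, polynomial in the input size, such that
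\begin{equation}\label{e:order}
\lambda_d,\eta_d\in[f_{\min},f_{\min}+\eps/4].
\end{equation}
For $x\in B_d$, the entries of $q^dx$ lie in $R$, with degrees and coefficient bit lengths at most $Cd$. As $k$ is fixed, such matrices can be computed and compared in polynomial time.

\begin{theorem}\label{t:qma}
For every finitely generated linear group $\Gamma$, $\Eig(\Gamma)$ is in {\rm QMA}.
\end{theorem}

\begin{proof}
Let $X\supset B_d$ be the set of all $x\in\GL_n(K)$ such that $q^dx$ has entries in $R$ obeying the above bounds. Membership in $X$ is decidable in polynomial time. Encode an element $x$ of $B_bX$ by the list of coefficients of $q^{d+b}x$, in a register of polynomially many qubits.

The verifier measures whether the witness lies in $\ell^2(X)$, and rejects if it does not. Let $\psi\in\ell^2(X)$ be the resulting state. The map $\delta_x\mapsto\delta_{w_jx}$ has a circuit of polynomial size: compute $w_jx$ in a new register, erase $x$ using $w_j^{-1}$, and swap the registers. With probability $|f_j|$ the verifier runs the Hadamard test for this map, arranged to accept with probability $\frac12(1-\operatorname{sgn}(f_j)\operatorname{Re}\langle w_j\psi,\psi\rangle)$. With the remaining probability it tosses a fair coin. In total it accepts $\psi$ with probability $\frac12(1-\langle f\psi,\psi\rangle)$.

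On a yes-instance, an eigenvector for $\lambda_d$ is accepted with probability at least $\frac12(1-a-\eps/4)$. The action of $\Gamma$ on $\GL_n(K)$ is free, so $\ell^2(\GL_n(K))$ is a multiple of the regular representation. Hence on a no-instance every witness is accepted with probability at most $\frac12(1-a-\eps)$. This inverse polynomial gap can be amplified \citep{ksv}.
\end{proof}

\section{Qubits and nilpotent subgroups}
\label{sec:qubits}

We write $u^v=v^{-1}uv=u[u,v]$. Iterated commutators are left-normed, and $G=\gamma_1G\supset\gamma_2G\supset\cdots$ is the lower central series. Let $F$ be a finitely generated free group and $\sigma$ a finite-dimensional unitary representation of $F$. A homomorphism $\pi\colon F\to\Gamma$ is a \emph{$(c,L)$-model} of $\sigma$ if
\begin{enumerate}
\item[(a)] $\pi(F)$ is nilpotent of class at most $c$;
\item[(b)] every word of length at most $L$ in $\ker\pi$ belongs to $\ker\sigma$.
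\end{enumerate}
The class $c$ is fixed, and polynomial bounds may depend on it.

\begin{lemma}\label{l:upper}
Given $b\in\N$ and $0<\delta\le1$, there is an $L$, polynomial in $b$, $1/\delta$ and the rank of $F$, with the following property. If $\pi$ is a $(c,L)$-model of $\sigma$ and $p=p^*\in\C[F]$ has degree at most $b$, then
$$\pi(p)_{\min}\le\sigma(p)_{\min}+\delta\|p\|_1.$$
\end{lemma}

\begin{proof}
Let $m$ be the rank of $F$, and let $E_j$ be the image under $\pi$ of the words of length at most $jb$. An element of $F/\gamma_{c+1}F$ is determined by its Magnus expansion up to degree $c$ \citep[Chapter 5]{mks}. For a word of length at most $jb$, $j\ge1$, this expansion has at most $(m+1)^c$ integer coefficients, each bounded by $(jb)^c$. Hence $|E_j|\le(2(jb)^c+1)^{(m+1)^c}$. So $|E_J|<(1+\delta)^J$ for a suitable polynomial $J$, and $|E_{j+1}|\le(1+\delta)|E_j|$ for some $0\le j<J$. Put $E=E_j$ and $L=2Jb$.

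For $x\in E$ let $\sigma_x=\sigma(w)$, where $w$ is a preimage of $x$ of length at most $jb$. Let $g\in F$ have length at most $b$. By (b), $\sigma_x$ is well defined, and $\sigma_{\pi(g)x}=\sigma(g)\sigma_x$ whenever $x,\pi(g)x\in E$. Let $\psi$ be a unit eigenvector for $\sigma(p)_{\min}$. The vector-valued function $h(x)=|E|^{-1/2}\sigma_x^{-1}\psi$ on $E$, extended by zero, is a unit vector in a multiple of $\ell^2(\Gamma)$. It satisfies
$$\langle\pi(g)h,h\rangle=\frac{|E\cap\pi(g)^{-1}E|}{|E|}\,\langle\sigma(g)\psi,\psi\rangle.$$
The fraction lies in $[1-\delta,1]$ because $E\cup\pi(g)^{-1}E\subset E_{j+1}$. Summing over the terms of $p$ proves the claim.
\end{proof}

Now let $F$ be free on $x_1,\dots,x_m,z_1,\dots,z_m$. The \emph{Pauli representation} $\sigma$ sends $x_i,z_i$ to the Pauli matrices $X_i,Z_i$ on the $i$th of $m$ qubits. It is trivial on $\gamma_3F$. Assume $c\ge2$. By a letter we mean a generator or its inverse. Let $T$ be the list of all words
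$$[\rho,l_1,\dots,l_j],\qquad 0\le j<c,\quad \rho=l^2\text{ or }\rho=[l,l'],$$
where $l,l',l_1,\dots,l_j$ are letters. It has polynomially many members, of bounded length. For $u\in T$ we regard $\sigma(u)=\pm1$ as a scalar, and we put
$$\Delta=\sum_{u\in T}\big(2-\sigma(u)(u+u^{-1})\big)\in\Z[F].$$
Note that $\sigma(\Delta)=0$.

\begin{lemma}\label{l:lower}
Let $\pi\colon F\to\Gamma$ satisfy {\rm(a)}, and put $M=(4m+3)^{c+1}$. If $p=p^*\in\C[F]$ has degree at most $2$ and $\|p\|_1\le1$, then for every $\Lambda>0$,
$$\pi(p+\Lambda\Delta)_{\min}\ge\sigma(p)_{\min}-\frac{M^2}{4\Lambda}.$$
\end{lemma}

\begin{proof}
Let $w$ be a word of length at most $\ell=4m+2$ with even exponent sums. Apart from free cancellations, it is reduced to the empty word by at most $\ell^2$ moves, each of which swaps two adjacent letters or deletes the square of a letter. So $w$ is a product of at most $\ell^2$ conjugates $\rho^v$, with $\rho$ as above and $v$ of length at most $\ell$. By induction from $u^l=u[u,l]$, the element $\rho^v$ is a product of the commutators $[\rho,l_1,\dots,l_j]$, one for each subsequence $l_1,\dots,l_j$ of $v$. Those with $j\ge c$ lie in $\gamma_{c+1}F$, and there are at most $(\ell+1)^{c-1}$ others. Thus, modulo $\gamma_{c+1}F$, the word $w$ is a product of at most $M$ members of $T$.

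Let $h\in\ell^2(\Gamma)$ be a unit vector, and define $\theta\ge0$ by
$$\theta^2=\langle\pi(\Delta)h,h\rangle=\sum_{u\in T}\|\pi(u)h-\sigma(u)h\|^2.$$
Both $\pi$ and $\sigma$ are trivial on $\gamma_{c+1}F$. So for $w$ as above, $\sigma(w)=\pm1$ and
\begin{equation}\label{e:almost}
\|\pi(w)h-\sigma(w)h\|\le M\theta.
\end{equation}

For $e\in(\Z/2)^{2m}$, let $s_e$ be the ordered product of the generators selected by $e$. The matrices $\sigma(s_e)$ are orthonormal for the normalized trace, so
$$\psi=2^{-m}\sum_e\sigma(s_e)\otimes\pi(s_e)^{-1}h$$
is a unit vector. Let $F$ act on the first factor by left multiplication through $\sigma$. Take $g\in F$ of length at most $2$, with image $\bar g$ in $(\Z/2)^{2m}$, and put $w_e=g^{-1}s_{e+\bar g}s_e^{-1}$. Then \eqref{e:almost} applies to $w_e$, and $\sigma(g)\sigma(s_e)=\sigma(w_e)\sigma(s_{e+\bar g})$. Hence
$$\langle(\sigma(g)\otimes1)\psi,\psi\rangle=4^{-m}\sum_e\sigma(w_e)\,\langle\pi(g)\pi(w_e)h,h\rangle,$$
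which lies within $M\theta$ of $\langle\pi(g)h,h\rangle$. Therefore
$$\langle\pi(p+\Lambda\Delta)h,h\rangle\ge\sigma(p)_{\min}-M\theta+\Lambda\theta^2\ge\sigma(p)_{\min}-\frac{M^2}{4\Lambda}.\qedhere$$
\end{proof}

By a \emph{randomized reduction} we mean a probabilistic polynomial-time map that always sends no-instances to no-instances, and sends yes-instances to yes-instances with probability at least $2/3$. All other reductions are deterministic and many-one.

\begin{proposition}\label{p:hard}
Fix $c\ge2$. Suppose that a $(c,L)$-model of the Pauli representation on $m$ qubits, given by words over $S$, can be computed in time polynomial in $m$ and $L$. Then $\Eig(\Gamma)$ is {\rm QMA}-hard. The same holds under randomized reductions if the algorithm is probabilistic, and its output always satisfies {\rm(a)} and satisfies {\rm(b)} with probability at least $2/3$.
\end{proposition}

\begin{proof}
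\cite{bl} proved that the local Hamiltonian problem is QMA-complete for real combinations $H$ of the matrices $X_i$, $Z_i$, $X_iX_j$, $Z_iZ_j$. After scaling and rounding, the coefficients are rational with absolute sum at most one. The task is to distinguish $H_{\min}\le a$ from $H_{\min}\ge a+3\eps$, where $1/\eps\in\N$ is polynomially bounded.

In $H$, replace each Pauli product by $(w+w^{-1})/2$, where $w\in F$ is the corresponding word. This gives $p=p^*$ with $\sigma(p)=H$. Put $\Lambda=M^2/\eps$, $\tilde p=p+\Lambda\Delta$ and $W=1+4\Lambda|T|$. Then $\sigma(\tilde p)=H$, $\|\tilde p\|_1\le W$, and $\tilde p$ has bounded degree. Compute a $(c,L)$-model $\pi$, with $L$ given by Lemma~\ref{l:upper} for $\delta=\eps/W$. Lemmas~\ref{l:upper} and~\ref{l:lower} yield
$$H_{\min}-\eps\le\pi(\tilde p)_{\min}\le H_{\min}+\eps.$$
Output $f=\pi(\tilde p)/W$ with threshold $(a+\eps)/W$ and gap $\eps/W$. The left inequality uses only (a), which proves the randomized statement as well.
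\end{proof}

To verify (b) we use commutator collection. Modulo $\gamma_3F$, a word of length at most $L$ in the free generators $g_1,\dots,g_{2m}$ equals
\begin{equation}\label{e:collect}
\prod_ig_i^{e_i}\prod_{i<j}[g_i,g_j]^{e_{ij}},\qquad|e_i|\le L,\quad|e_{ij}|\le L^2.
\end{equation}

\section{Complexity of minimal eigenvalues}
\label{sec:class}

\subsection{Special linear groups}

\begin{theorem}\label{t:sl}
$\Eig(\SL_n(\Z))$ is in {\rm P} for $n=2$, and {\rm QMA}-complete for every $n\ge3$.
\end{theorem}

\begin{proof}
The group $\SL_2(\Z)$ is virtually free. So the words representing the identity form a deterministic context-free language \citep{ms}, which has an unambiguous grammar. The expansion of $f^j$ into words is described by a weighted acyclic automaton of polynomial size, and $\tau(f^j)$ is the total weight of the paths whose label lies in the language. Dynamic programming over nonterminals and pairs of states computes this weight in polynomial time for all $j\le2d+1$. An exact test of positive semidefiniteness then decides whether $\eta_d\ge a+\eps/2$. By \eqref{e:order}, this solves the instance.

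For $n\ge3$, Theorem~\ref{t:qma} and Proposition~\ref{p:hard} reduce the claim to constructing $(2,L)$-models in $\SL_3(\Z)$. Let $E_{ij}(\mu)$ be the elementary matrices. Put
$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\vartheta=\frac{3+\sqrt5}2,\qquad\mu_j=\tr A^j\in[\vartheta^j,2\vartheta^j].$$
Since $A^j+A^{-j}=\mu_j\I$, the element $s=\diag(A,1)$ satisfies
$$E_{23}(\mu_j)=s^jE_{23}(1)s^{-j}\cdot s^{-j}E_{23}(1)s^j.$$
The same identity holds for $E_{12}$ with $s=\diag(1,A)$. Thus $E_{12}(\mu_j)$ and $E_{23}(\mu_j)$ are given by explicit words of length $O(j)$. Take the least $Q$ with $\vartheta^Q\ge4(L^2+1)$, and define
$$\pi(x_i)=E_{12}(\mu_{Qi}),\qquad\pi(z_j)=E_{23}(\mu_{Qmj})\qquad(1\le i,j\le m).$$
The image is nilpotent of class two, and $\pi([x_i,z_j])=E_{13}(\mu_{Qi}\mu_{Qmj})$.

Let $w\in\ker\pi$ have length at most $L$, and write it as in \eqref{e:collect}. The entries $(1,2)$ and $(2,3)$ of $\pi(w)$, and then the entry $(1,3)$, give integer relations within the three families
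$$(\mu_{Qi})_i,\qquad(\mu_{Qmj})_j,\qquad(\mu_{Qi}\mu_{Qmj})_{i,j}.$$
Their coefficients are the exponents of $x_i$, $z_j$ and $[x_i,z_j]$, respectively. The integers $i+mj$ are distinct. Hence, when a family is sorted, consecutive members have ratio at least $\vartheta^Q/4\ge L^2+1$. The largest term of a nontrivial relation could not be cancelled, so all these exponents vanish. What remains of \eqref{e:collect} is a product of commutators $[x_i,x_j]$ and $[z_i,z_j]$. Therefore $\sigma(w)=1$.
\end{proof}

Thus for $\SL_3(\Z)$ the hierarchies reach accuracy $\eps$ after polynomially many steps. Yet unless ${\rm P}={\rm QMA}$, neither $\lambda_d$ nor $\eta_d$ can be evaluated to accuracy $\eps$ in time polynomial in $d$, $1/\eps$ and the size of $f$. Unless ${\rm NP}={\rm QMA}$, no other method provides upper bounds of this accuracy with classical certificates that can be checked in polynomial time.

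\subsection{Amenable linear groups}

A group is \emph{abelian-by-nilpotent} if some term of its lower central series is abelian.

\begin{theorem}\label{t:tri}
Let $\Gamma$ be an amenable finitely generated linear group in characteristic zero.
\begin{enumerate}
\item[(i)] If $\Gamma$ is virtually nilpotent, then $\Eig(\Gamma)$ is in {\rm P}.
\item[(ii)] If $\Gamma$ is virtually abelian-by-nilpotent but not virtually nilpotent, then $\Eig(\Gamma)$ is {\rm NP}-complete.
\item[(iii)] Otherwise, $\Eig(\Gamma)$ is {\rm QMA}-complete under randomized reductions.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i) the balls $B_d$ have polynomial size. So $\lambda_d$ is the least eigenvalue of an explicit rational matrix of polynomial size, and \eqref{e:order} applies. For the other cases we use standard facts on algebraic groups from \cite{borel}.

\smallskip
\emph{Structure of $\Gamma$.}
By the alternative of \cite{tits}, $\Gamma$ is virtually solvable. Let $\bG$ be the identity component of its Zariski closure over $\overline K$, and put $\Gamma_0=\Gamma\cap\bG$. The lower central series of the connected solvable group $\bG$ stabilizes at a connected unipotent group $\bN=[\bG,\bN]$. If $\Gamma_1$ has finite index in $\Gamma_0$, then $\gamma_j\Gamma_1$ is Zariski dense in $\gamma_j\bG$ for all $j$. Hence cases (i), (ii), (iii) occur exactly when $\bN$ is trivial, nontrivial abelian, or nonabelian. Moreover, $N=\Gamma\cap\bN$ is Zariski dense in $\bN$ and normal in $\Gamma$, and $\Gamma/N$ is virtually nilpotent.

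Let $V$ be the vector space $\bN/\gamma_2\bN$, and write $\bar u\in V$ for the image of $u\in N$. The connected nilpotent group $\bG/\bN$ acts linearly on $V$. So $V$ is a direct sum of generalized weight spaces for finitely many characters $\chi$ of $\bG$. The trivial character does not occur. Otherwise $\bG$ would act trivially on a nonzero quotient of $V$, contradicting $\bN=[\bG,\bN]$. Thus each $\chi(\Gamma_0)$ is an infinite finitely generated abelian group. The elements on which $\chi$ is a root of unity therefore form a subgroup of infinite index in the abelianization of $\Gamma_0$. Finitely many such subgroups do not cover it. Fix $s\in\Gamma_0$ whose image lies outside all of them. Let $A$ be the linear map on $V$ induced by $u\mapsto sus^{-1}$. No eigenvalue of $A$ is a root of unity. We claim:
\begin{enumerate}
\item[$(*)$] For $L\in\N$ and $Q=\lceil C\log(2L)\rceil$, no nonzero integer polynomial with coefficients bounded by $L$, evaluated at $A^Q$, annihilates a nonzero vector of $V$ or of its dual.
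\end{enumerate}
Indeed, let $\alpha$ be an eigenvalue of $A$. There is an absolute value on $\Q(\alpha)$, extending the usual one or a $p$-adic one, with $|\alpha|>1$. This is clear for transcendental $\alpha$, and is Kronecker's theorem for algebraic $\alpha$. Nonzero integers bounded by $L$ have absolute value in $[1/L,L]$. So once $|\alpha|^Q\ge L^2+1$, the leading term of the polynomial at $\alpha^Q$ dominates the others. The polynomial in $A^Q$ is therefore invertible.

\smallskip
\emph{Case (ii), membership in NP.}
Take $d$ as in \eqref{e:order}. Membership in $N$ is tested in polynomial time by the fixed equations of $\bN$, and $\Gamma/N$ has polynomial growth. So breadth-first search finds, in polynomial time, representatives $r_1,\dots,r_I\in B_d$ of the cosets of $N$ that meet $B_d$. Let $\M$ be the matrix over $\C[N]$ whose entry $(i,j)$ is the restriction of $r_i^{-1}fr_j$ to $N$. It represents the compression of $f$ to $\bigoplus_i\ell^2(r_iN)\supset\ell^2(B_d)$. As $N$ is abelian, the Fourier transform gives
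$$f_{\min}\le\min_{\chi\in\widehat N}\chi(\M)_{\min}\le\lambda_d,$$
where $\widehat N$ is the group of unitary characters.

The logarithm is an injective homomorphism from $N$ to the additive group of matrices. Each $u\in N$ occurring in $\M$ has length at most $2d+b$, so $n!\,q^{n(2d+b)}\log u$ has entries in $R$. Let $\iota(u)\in\Z^D$ list their coefficients. Both $D$ and the bit length of $\iota(u)$ are polynomial, and $\iota$ extends to an embedding of the subgroup generated by these $u$. Characters of this subgroup extend both to $N$ and to $\Z^D$. So the matrices $\chi(\M)$ are exactly those obtained from the substitutions $u\mapsto\exp(2\pi{\rm i}\,\theta\cdot\iota(u))$ with $\theta\in[0,1]^D$. The witness is an optimal $\theta$, rounded to polynomially many bits so that the matrix changes by at most $\eps/4$ in norm. The verifier computes its least eigenvalue to accuracy $\eps/8$ and compares it with $a+3\eps/4$.

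\smallskip
\emph{Case (ii), hardness.}
We reduce from the maximum cut problem. Consider a graph with $m$ vertices and $E\ge1$ edges. In the group algebra of the free group on $z_1,\dots,z_m$ put
$$p=\frac1{8E}\sum_{(i,j)}(z_i+z_i^{-1})(z_j+z_j^{-1}),$$
where the sum runs over ordered pairs of adjacent vertices. Fix $u\in N\setminus\{1\}$ and put $\pi(z_i)=s^{Qi}us^{-Qi}$. Here $V=\bN$. By $(*)$, words of length at most $L$ in $\ker\pi$ have zero exponent sums. So $\pi$ is a $(1,L)$-model of every one-dimensional representation. The operator $\pi(p)$ is a multi-affine function of the commuting self-adjoint contractions $\pi(z_i+z_i^{-1})/2$. Hence $\pi(p)_{\min}$ is at least the minimum of this function over $\{\pm1\}^m$, which is $1-2\,\mathrm{maxcut}/E$. By Lemma~\ref{l:upper}, a polynomial $L$ makes $\pi(p)_{\min}$ exceed this value by at most $1/E$. Different cut values differ by at least $2/E$ in this normalization, so we obtain a reduction.

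\smallskip
\emph{Case (iii).}
By Theorem~\ref{t:qma} and Proposition~\ref{p:hard}, it suffices to produce random models of the Pauli representation in $N$. Condition (a) holds with $c=n$. Let $D=\dim V$, and fix $u_1,\dots,u_D\in N$ whose images form a basis of $V$. For $J\in\N$ and independent uniform bits $\beta_{jl}\in\{0,1\}$, consider
\begin{equation}\label{e:random}
g=\prod_{j=1}^J\prod_{l=1}^D(s^ju_ls^{-j})^{\beta_{jl}},\qquad\text{so that}\quad\bar g=\sum_{j,l}\beta_{jl}A^j\bar u_l.
\end{equation}
This word has length $O(J^2)$. Let $Q$ be given by $(*)$ for $L=1$. We claim that every nonzero linear functional $\varphi$ on $V$ and every $\zeta\in\overline K$ satisfy
\begin{equation}\label{e:anti}
\Pr[\varphi(\bar g)=\zeta]\le2^{-\rho},\qquad\rho=\frac{\lfloor J/Q\rfloor}{D\log_2(2J+1)}.
\end{equation}
Among the scalars $\varphi(A^j\bar u_l)$, choose a maximal subfamily with pairwise distinct subset sums, and let $r$ be its size. Conditioning on the other bits bounds the probability by $2^{-r}$. By maximality, every $\varphi(A^j\bar u_l)$ is a combination of the subfamily with coefficients in $\{0,\pm1\}$. So the functionals $\sum_{j\in I}\varphi A^j$, for $I\subset\{1,\dots,J\}$, number at most $(2J+1)^{rD}$. By $(*)$, the sets $I$ consisting of multiples of $Q$ already give $2^{\lfloor J/Q\rfloor}$ distinct functionals. Hence $r\ge\rho$, proving \eqref{e:anti}.

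Let $\pi$ send the $2m$ free generators to independent copies $g_1,\dots,g_{2m}$ of \eqref{e:random}. Since $\bN$ is nilpotent and nonabelian, the commutator induces a nonzero alternating bilinear map $V\times V\to\gamma_2\bN/\gamma_3\bN$. Compose it with a functional to obtain a nonzero alternating form $\omega$. Fix $v_0\in V$ with $\omega(\cdot,v_0)\ne0$. We fix exponents in \eqref{e:collect}, not all zero, and bound the probability that the product lies in $\gamma_3\bN$.

If some $e_i\ne0$, this event implies $\sum_le_l\bar g_l=0$. Conditioning on all $g_l$ with $l\ne i$, its probability is at most $2^{-\rho}$. Otherwise some $e_{ij}\ne0$, and the event implies $\sum_{l<l'}e_{ll'}\,\omega(\bar g_l,\bar g_{l'})=0$. Extend the exponents antisymmetrically, and put $v=\sum_{l\ne j}e_{lj}\bar g_l$. The last sum equals $\omega(v,\bar g_j)$ plus terms not involving $g_j$. By \eqref{e:anti} applied to $g_i$, we have $\omega(v,v_0)\ne0$ except with probability $2^{-\rho}$. In that case $\omega(v,\cdot)\ne0$, and \eqref{e:anti} applies to $g_j$. So the event always has probability at most $2^{1-\rho}$.

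There are at most $(2L^2+1)^{3m^2}$ choices of exponents. For a suitable $J$, polynomial in $m$ and $\log(2L)$, none of these events occurs with probability at least $2/3$. Then every word of length at most $L$ in $\ker\pi$ lies in $\gamma_3F\subset\ker\sigma$, which is (b).
\end{proof}

All three cases occur among familiar groups.
\begin{enumerate}
\item The integer Heisenberg group falls under (i). The hard instances of Theorem~\ref{t:sl} lie in its group algebra, but they have short descriptions only in the generators of the larger group.
\item The Baumslag--Solitar group ${\rm BS}(1,2)$, the wreath product $\Z\wr\Z$, and the groups $\Z^2\rtimes\Z$ of exponential growth fall under (ii).
\item The subgroup of $\GL_3(\Q)$ generated by $E_{12}(1)$, $E_{23}(1)$ and $\diag(1,2,1)$ falls under (iii).
\end{enumerate}

We do not know whether the reduction in (iii) can always be made deterministic. Also left open are the analogue of Theorem~\ref{t:tri} in positive characteristic, and the exact complexity for nonamenable groups such as $\SL_2(\Z[1/2])$. That group contains ${\rm BS}(1,4)$, so its problem is NP-hard and lies in QMA.

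\begin{thebibliography}{30}

\bibitem[Almasi et~al.(2026)]{abrb}
Almasi, A., Bug\'ar, D., Rouz\'e, C., and Brown, P. (2026).
Convergence rates of sum-of-Hermitian-squares hierarchies for the Pauli algebra. arXiv:2606.04940.

\bibitem[Biamonte and Love(2008)]{bl}
Biamonte, J.D. and Love, P.J. (2008).
Realizable Hamiltonians for universal adiabatic quantum computers. \emph{Phys. Rev. A}, 78, 012352.

\bibitem[Borel(1991)]{borel}
Borel, A. (1991).
\emph{Linear algebraic groups}, second edition. Springer.

\bibitem[Chen et~al.(2008)]{ctwy}
Chen, X., Tessera, R., Wang, X., and Yu, G. (2008).
Metric sparsification and operator norm localization. \emph{Adv. Math.}, 218, 1496--1511.

\bibitem[Cubitt and Montanaro(2016)]{cm}
Cubitt, T. and Montanaro, A. (2016).
Complexity classification of local Hamiltonian problems. \emph{SIAM J. Comput.}, 45, 268--316.

\bibitem[Fritz et~al.(2014)]{fnt}
Fritz, T., Netzer, T., and Thom, A. (2014).
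Can you compute the operator norm? \emph{Proc. Amer. Math. Soc.}, 142, 4265--4276.

\bibitem[Goldbring(2026)]{gold}
Goldbring, I. (2026).
Computable presentations of reduced group C*-algebras of groups with the rapid decay property. arXiv:2610.05990.

\bibitem[Gowers and Hatami(2017)]{gh}
Gowers, W.T. and Hatami, O. (2017).
Inverse and stability theorems for approximate representations of finite groups. \emph{Sb. Math.}, 208, 1784--1817.

\bibitem[Guentner et~al.(2005)]{ghw}
Guentner, E., Higson, N., and Weinberger, S. (2005).
The Novikov conjecture for linear groups. \emph{Publ. Math. IH\'ES}, 101, 243--268.

\bibitem[Guentner et~al.(2011)]{gty}
Guentner, E., Tessera, R., and Yu, G. (2011).
Operator norm localization for linear groups and its applications to K-theory. \emph{Adv. Math.}, 226, 3495--3510.

\bibitem[Hebisch and Saloff-Coste(1993)]{hsc}
Hebisch, W. and Saloff-Coste, L. (1993).
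Gaussian estimates for Markov chains and random walks on groups. \emph{Ann. Probab.}, 21, 673--709.

\bibitem[Ji et~al.(2020)]{mip}
Ji, Z., Natarajan, A., Vidick, T., Wright, J., and Yuen, H. (2020).
$\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.

\bibitem[Kitaev et~al.(2002)]{ksv}
Kitaev, A.Yu., Shen, A.H., and Vyalyi, M.N. (2002).
\emph{Classical and quantum computation}. American Mathematical Society.

\bibitem[Klep et~al.(2026)]{klm}
Klep, I., Leijenhorst, N., and Magron, V. (2026).
Quantitative semidefinite certificates for ground-state energies of Pauli Hamiltonians. arXiv:2605.29959.

\bibitem[Klep et~al.(2024)]{kmmv}
Klep, I., Magron, V., Mass\'e, G., and Vol\v{c}i\v{c}, J. (2024).
Upper bound hierarchies for noncommutative polynomial optimization. arXiv:2402.02126.

\bibitem[Lasserre(2011)]{las11}
Lasserre, J.B. (2011).
A new look at nonnegativity on closed sets and polynomial optimization. \emph{SIAM J. Optim.}, 21, 864--885.

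\bibitem[Lasserre(2021)]{las21}
Lasserre, J.B. (2021).
Connecting optimization with spectral analysis of tri-diagonal matrices. \emph{Math. Program.}, 190, 795--809.

\bibitem[Laurent and Slot(2021)]{ls}
Laurent, M. and Slot, L. (2021).
Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization. \emph{Math. Program.}, 188, 443--460.

\bibitem[Lehner(1999)]{lehner}
Lehner, F. (1999).
Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.}, 121, 453--486.

\bibitem[Lubotzky et~al.(2000)]{lmr}
Lubotzky, A., Mozes, S., and Raghunathan, M.S. (2000).
The word and Riemannian metrics on lattices of semisimple groups. \emph{Publ. Math. IH\'ES}, 91, 5--53.

\bibitem[Magnus et~al.(1966)]{mks}
Magnus, W., Karrass, A., and Solitar, D. (1966).
\emph{Combinatorial group theory}. Interscience.

\bibitem[Muller and Schupp(1983)]{ms}
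Muller, D.E. and Schupp, P.E. (1983).
Groups, the theory of ends, and context-free languages. \emph{J. Comput. System Sci.}, 26, 295--310.

\bibitem[Navascu\'es et~al.(2008)]{npa}
Navascu\'es, M., Pironio, S., and Ac\'{\i}n, A. (2008).
A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations. \emph{New J. Phys.}, 10, 073013.

\bibitem[Sako(2014)]{sako}
Sako, H. (2014).
Property A and the operator norm localization property for discrete metric spaces. \emph{J. Reine Angew. Math.}, 690, 207--216.

\bibitem[Tits(1972)]{tits}
Tits, J. (1972).
Free subgroups in linear groups. \emph{J. Algebra}, 20, 250--270.

\end{thebibliography}

\end{document}
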